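# Exact Noise Thresholds for Language Identification with Computational Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Saberi and Velegkas (2026) showed that every recursively enumerable language is identifiable in the limit when each example comes with the trace of a machine accepting it. For corrupted traces they obtained a trichotomy: finite automata tolerate a constant error rate, pushdown automata a vanishing rate, and Turing machines a bounded number of errors.

We replace this trichotomy with necessary and sufficient conditions on the number $e(n)$ of errors in a trace of length $n$. Turing machines tolerate an *unbounded* number of errors, even with a computable learner, and their threshold is the inverse busy beaver function. Between pushdown automata and Turing machines lies an infinite hierarchy: the threshold for order-$k$ pushdown automata is the $(k-1)$-fold logarithm of $n$. These results allow the corruption to introduce states that the machine does not have. Finite automata are identifiable exactly when $n-e(n)$ is unbounded if such states are forbidden, and exactly when $n-2e(n)$ is unbounded if they are allowed.

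## 1 Introduction

Language models benefit from training data that shows intermediate reasoning, although such data often skips steps or contains mistakes. Peng et al. (2026) study this phenomenon in the model of Gold (1967), where a learner watches an enumeration of an unknown language and must converge to a description of it. Examples alone do not suffice even for regular languages. Examples with computational traces suffice for all Turing machines (TMs).

Their robustness theorem lets an adversary edit each trace, provided it introduces no foreign states. Deterministic finite automata (DFAs) survive any error rate below 1. Deterministic pushdown automata (DPDAs) survive a vanishing rate but no constant rate. TMs survive $O(1)$ errors per trace, while a construction with about $\sqrt n$ errors in traces of length $n$ defeats every learner. Peng et al. summarize the last case informally by saying that boundedness is necessary and sufficient.

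Our first result shows that this summary is correct for computable error budgets but fails in general. Let $\beta(n)$ be the length of the shortest program that prints a number at least $n$. This unbounded function is an inverse of the busy beaver function.

**Informal Theorem 1** (see Corollary 4.5). *A computable learner identifies all recursively enumerable languages from traces with $\sqrt{\beta(n)}$ errors. No learner tolerates a computable, nondecreasing, unbounded error budget.*

This follows from our main result, which locates the threshold for each class. We write $\log^{(j)}$ for the $j$-fold logarithm.

**Informal Theorem 2** (see Theorems 4.1, 4.2 and 4.4). *Let the budget $e$ be nondecreasing. In the last three rows, assume $\limsup e(n)/n<1$.*

| Machines | Peng et al. (2026) | Identifiable if and only if |
|---|---|---|
| DFAs, no foreign states | possible at $\alpha n$ for $\alpha<1$ | $n-e(n)$ is unbounded |
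| DFAs, foreign states allowed | not treated | $n-2e(n)$ is unbounded |
| DPDAs | possible at $o(n)$, impossible at $\alpha n$ | $\liminf e(n)/n=0$ |
| Order-$k$ pushdown automata, $k\ge2$ | not treated | $\liminf e(n)/\log^{(k-1)}n=0$ |
| TMs and linear bounded automata | TMs: possible at $O(1)$, impossible at about $\sqrt n$ | $\liminf e(n)/\beta(n)=0$ |

*The last three rows hold with or without foreign states.*

For example, DFAs can be identified when all but $\log\log n$ entries of every trace are deleted. Also, $\log n$ errors are harmless for DPDAs but defeat every learner at order 2, the automaton model associated with indexed languages.

### 1.1 Related Work

**Identification with traces.** The closest work is Peng et al. (2026), whose model we use. Our lower bounds follow their plan of hiding a short test inside a long computation. Their robust learners bound the size of the target machine, whereas ours certify each candidate on a finite sample. Such samples descend from the tell-tales and characteristic samples of Angluin (1980; 1982). Papazov and Flammarion (2025) use observed running times to make learning computable, and we use trace lengths in the same way.

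**Designed annotations.** Charikar, Kleinberg and Pabbaraju (2026a;b) and Mehrotra et al. (2026) replace machine traces with colorings chosen to help the learner. The first of these papers gives a tell-tale characterization and handles a bounded number of substitutions. In our setting the adversary chooses the machine, so traces cannot be designed to correct errors.

**Higher-order stacks and busy beavers.** Higher-order pushdown automata go back to Maslov (1976). Towers of exponentials appear in their complexity theory (Engelfriet, 1991) and pumping lemmas (Parys, 2012). We need a different quantitative statement, which shortens a run while preserving prescribed steps. Its proof uses the description of stacks by invertible operations due to Carayol and Wöhrle (2003) and Carayol (2005). Our TM lower bound uses the slow convergence of the halting probability of Chaitin (1975). Andreev (2017) studies its relation to busy beavers.

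## 2 Model

Fix a finite input alphabet $\Sigma$ containing a letter $\mathtt a$. All machines are deterministic. States are named by natural numbers, and the start state is $0$. A common start state costs nothing, since we may give every machine the same idle first step and prepend it to every observation.

**Definition 1** (Machines). DFAs are defined as usual, and their configurations are their states. Every other machine is a finite table assigning *instructions* to *keys*. It rejects if its key has no executable instruction.

- A **TM** has one two-way infinite tape, with any finite tape alphabet drawn from a fixed countable set. A configuration consists of the state, tape and head position. The key is the state and scanned symbol. An instruction either accepts or specifies a new state, a symbol to write and a head move (possibly none). A **linear bounded automaton (LBA)** is a TM that stays on the input cells and their two neighbors.

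- Fix a finite stack alphabet $\Gamma\supseteq\{0,1\}$. A 1-stack is a word in $\bot\Gamma^*$, and a $k$-stack is a nonempty sequence of $(k-1)$-stacks, with the top at the right. The initial stack contains a single $\bot$. The operations $\mathrm{push}_\gamma$ and $\mathrm{pop}_1$ add or remove a symbol of $\Gamma$ on the top 1-stack. For $2\le j\le k$, $\mathrm{copy}_j$ duplicates the last element of the top $j$-stack and $\mathrm{pop}_j$ removes it. A pop that would empty a stack is undefined.

  An **order-$k$ pushdown automaton** reads $x\dashv$ from left to right. A configuration consists of the state, the input with its head position, and a $k$-stack. The key is the state, scanned symbol and top stack symbol. An instruction either accepts, which is allowed only on $\dashv$, or specifies a new state, whether to advance the head, and at most one stack operation. The head cannot advance from $\dashv$. Order 1 gives DPDAs.

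In both models, distinct instructions applied to the same configuration give distinct successors.

As in Peng et al., the *trace* $c_M(x)$ of $x\in L(M)$ is the sequence of configurations in the accepting run. Put $\|x\|_M=\max(|x|,|c_M(x)|)$, and write $\mathrm{ed}$ for edit distance between sequences.

**Definition 2** (Robust identification). Fix a nondecreasing *budget* $e:\mathbb N\to\mathbb N$ and a cutoff $\ell\ge0$, both known to the learner. A finite sequence $o$ of configurations is a *legal observation* for $(M,x)$ if
$$|x|<\ell\qquad\text{or}\qquad \mathrm{ed}(o,c_M(x))\le e(|c_M(x)|).$$
This defines the *open* adversary. For the *closed* adversary, $o$ must also use only states of $M$, which is Assumption 1 of Peng et al.

The adversary chooses $M^*$ in a class $\mathcal M$ and enumerates $L(M^*)$, attaching a legal observation to each example. The class is *identifiable* if some learner always converges to a single machine accepting $L(M^*)$. Learners need not be computable unless we say so.

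**Definition 3** (Scales). A *scale* is a positive, nondecreasing, unbounded function $\lambda$ with $\lambda(2n)=O(\lambda(n))$. Let $\exp_0(j)=j$ and $\exp_{i+1}(j)=2^{\exp_i(j)}$. We use the scales
$$\lambda_k(n)=\min\{j\ge1:\exp_{k-1}(j)\ge n\},\qquad \beta(n)=\min_{m\ge n}\mathrm{KC}(m),$$
where $\mathrm{KC}$ is Kolmogorov complexity for a fixed optimal prefix-free machine. Note that $\lambda_k(n)=\Theta(\log^{(k-1)}n)$.

### 2.1 Useful Facts

The first fact follows by tracking entries through an optimal edit script.

**Fact 2.1.** *If $\mathrm{ed}(u,v)\le h$, then the lengths of $u$ and $v$ differ by at most $h$. Moreover, there is an order-preserving matching of equal entries in which at most $h$ entries of either sequence are unmatched, matched positions differ by at most $h$, and all but at most $2h$ adjacent pairs of $u$ are matched to adjacent pairs of $v$.*

**Fact 2.2** (Gold, 1967). *Let $L(M_1)\subseteq L(M_2)\subseteq\cdots$ be finite, with infinite union $L(M_\infty)$. Suppose each $x\in L(M_\infty)$ has an observation $o(x)$ that is legal for $M_\infty$ and for every $M_i$ accepting $x$. Then no class containing these machines is identifiable.*

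*Proof.* Always show $x$ with $o(x)$. At stage $r$, choose $M_i$ accepting everything shown so far and the first $r$ words of $L(M_\infty)$. List all of $L(M_i)$, and repeat it until the learner guesses this language, as a successful learner must. Together the stages form a legal enumeration for $M_\infty$ with infinitely many wrong guesses. ∎

**Fact 2.3** (Chaitin, 1975). *For every partial computable $f$, $\mathrm{KC}(f(w))\le2|w|+O_f(1)$. The sum $\Omega=\sum_p2^{-|p|}$ over halting programs is an irrational number in $(0,1)$.*

## 3 Identification from Finite Anchors

Call $N$ *confusable* with $M$ on a set $T\subseteq L(M)$ if, for each $y\in T$, $N$ accepts $y$ and some observation is legal for both $(M,y)$ and $(N,y)$. A finite set $T\subseteq L(M)$ is an *anchor* for $M$ if every $N\in\mathcal M$ confusable with $M$ on $T$ satisfies $L(M)\subseteq L(N)$.

**Lemma 3.1.** *If every $M\in\mathcal M$ has an anchor $T_M$, then $\mathcal M$ is identifiable by a learner whose guesses are all subsets of the target language.*

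**Learner.** Enumerate $\mathcal M$. At time $t$, output the first of the first $t$ machines $M$ that passes both tests below. If none passes, guess $\emptyset$.

1. Every $y\in T_M$ has appeared, and its first observation is legal for $(M,y)$.
2. $M$ accepts every word seen so far.

*Proof.* If $M$ passes Test 1, then $M^*$ is confusable with $M$ on $T_M$, so $L(M)\subseteq L(M^*)$. If $M$ passes Test 2 forever, the reverse inclusion holds. For each $M$ the outcomes of both tests stabilize, and $M^*$ eventually passes both. The learner therefore converges to the first machine that passes both in the limit, and this machine is correct. ∎

The rest of this section concerns TMs and pushdown automata. We construct anchors by showing that whatever happens locally in an accepting run also happens in a short one.

Write $M^p(u)$ for the configuration that $M$ reaches from $u$ in $p$ steps. Given $M$ and $N$, say that $v$ *mirrors $u$ for $h$ steps* if the following hold for all $0\le p,p'\le h$:

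- $M^p(u)$ exists exactly when $M^p(v)$ does, and then their keys agree. The same holds for $N$.
- Whenever these configurations exist, $M^p(u)=N^{p'}(u)$ if and only if $M^p(v)=N^{p'}(v)$.

**Definition 4** (Short witnesses). $\mathcal M$ has *short witnesses at scale $\lambda$* if each $M\in\mathcal M$ has a constant $\gamma_M$ with the following property. For $h\ge1$ and $\ell\ge0$, put
$$W_M(h)=\{y\in L(M):|y|\ge\ell,\ \lambda(\|y\|_M)\le\gamma_M(h+\ell)\}.$$
Then for every $x\in L(M)$ with $|x|\ge\ell$:

- **(W1)** A key occurring at least $h$ times in $c_M(x)$ occurs at least $h$ times in $c_M(y)$ for some $y\in W_M(h)$.
- **(W2)** For each $N\in\mathcal M$ and each $u$ in $c_M(x)$, there are $y\in W_M(h)$ and $v$ in $c_M(y)$ such that $v$ mirrors $u$ for $h$ steps. If $u$ is the first entry of its trace, so is $v$.

Let $m(\kappa)$ be the supremum of the number of occurrences of the key $\kappa$ in $c_M(x)$, over $x\in L(M)$ with $|x|\ge\ell$. Define
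$$B(h)=\sum_{\kappa:\ m(\kappa)\le2h+1}m(\kappa).$$
Only finitely many inputs are shorter than $\ell$, so whether $m(\kappa)$ is finite does not depend on $\ell$. Hence $B(h)\le B_M$ for a constant $B_M$ independent of $h$ and $\ell$.

**Lemma 3.2** (Rigidity). *Suppose $\mathcal M$ has short witnesses. Let $M,N\in\mathcal M$, $h\ge1$ and $H=(B(h)+5)h$. If $N$ accepts every $y\in W_M(H)$ with $\mathrm{ed}(c_M(y),c_N(y))\le h$, then $N$ accepts every $x\in L(M)$ with $|x|\ge\ell$.*

The proof is in Appendix A. It shows that $N$ can leave a run of $M$ only a bounded number of times, and that after each departure it must rejoin the run or accept.

**Theorem 3.3.** *Suppose $\mathcal M$ has short witnesses at scale $\lambda$, $\limsup e(n)/n<1$, and $\liminf e(n)/\lambda(n)=0$. Then $\mathcal M$ is identifiable against the open adversary.*

*Proof.* Choose $\alpha<1$ and $C$ with $e(n)\le\alpha n+C$ for all $n$. On inputs of length at least $\ell$, a trace of length $n$ and a legal observation of length $m$ satisfy $(1-\alpha)n-C\le m\le2n+C$. So there is an integer $A\ge1$ such that $n\le A(m+1)$, and such that two traces with a common legal observation have lengths within a factor $A$.

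Fix $M$, and choose $n^*$ satisfying
$$\lambda(n^*)>\gamma_M\big((B(h)+5)h+\ell\big),\qquad\text{where }h=2e(An^*)+1.\tag{1}$$
To see that $n^*$ exists, let $m\to\infty$ along a sequence with $e(m)/\lambda(m)\to0$, and take $n^*=\lfloor m/A\rfloor$. The right side of (1) is $O(e(m)+1)$, while $\lambda(m)=O(\lambda(n^*))$.

We claim that $T_M=\{y\in L(M):|y|<\ell\text{ or }\|y\|_M\le n^*\}$ is an anchor. Let $N$ be confusable with $M$ on $T_M$. By (1), $W_M(H)\subseteq T_M$. On each word of $W_M(H)$, the two traces are at distance at most $e(n^*)+e(An^*)\le h$. By Lemma 3.2, $N$ accepts all words of $L(M)$ of length at least $\ell$, and the shorter words belong to $T_M$. Now apply Lemma 3.1. ∎

## 4 Thresholds for Robust Identification

**Overview of technique.** For DFAs we find anchors directly. For the other classes we establish short witnesses at a certain scale and apply Theorem 3.3. We then use Fact 2.2 to show that every positive multiple of that scale defeats the learner. All theorems hold for every cutoff $\ell$.

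### 4.1 Deterministic Finite Automata

**Theorem 4.1.** *Let $\theta=1$ for the closed adversary and $\theta=2$ for the open adversary. DFAs are identifiable if and only if $\sup_n(n-\theta e(n))=\infty$.*

*Proof.* Suppose the supremum is infinite. Let $M$ have state set $Q$ of size $s$, and choose $n$ with $n-\theta e(n)>s^2+2s+\ell$. We show that $T=\{y\in L(M):|y|<n\}$ is an anchor.

Let $N$ be confusable with $M$ on $T$. If $y\in T$, $|y|\ge\ell$ and $m=|y|+1$, then at least $m-\theta e(m)$ entries of $c_N(y)$ lie in $Q$. For $\theta=1$ this is because the common observation uses only states in $Q$. For $\theta=2$ it is because $\mathrm{ed}(c_M(y),c_N(y))\le2e(m)$.

Suppose $L(M)\setminus L(N)$ is nonempty, and let $x$ be a shortest word in it. Then $|x|\ge n$. By minimality, no pair of states repeats when $M$ and $N$ read $x$ together, so $N$ visits $Q$ at most $s^2$ times on $x$. Extend the first $n-s$ letters of $x$ by at most $s-1$ letters to a word $y\in L(M)$. Then $y\in T$, $|y|\ge\ell$, and $N$ visits $Q$ fewer than $s^2+s$ times on $y$. This contradicts
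$$m-\theta e(m)\ge n-s-\theta e(n)>s^2+s.$$
So $T$ is an anchor, and Lemma 3.1 applies.

Conversely, suppose $n-\theta e(n)\le C$ for all $n$, where $C$ is a positive integer. For $i\ge C$, let $M_i$ accept $\{\mathtt a^j:j\le i\}$ along the path of states $0,1,\dots,i$. Let $M_\infty$ accept $\mathtt a^*$ along the path $0,\dots,C$ with a loop at $C$.

On $\mathtt a^{n-1}$, all accepting $M_i$ have the same trace, and it agrees with that of $M_\infty$ in the first $\min(n,C)$ entries. At most $\theta e(n)$ entries remain. The closed adversary deletes them. The open adversary takes up to $e(n)$ of them from one trace and the remainder, at most $e(n)$, from the other. In both cases Fact 2.2 applies. ∎

In particular, when foreign states are allowed, the tolerable constant rates are exactly those below $1/2$.

### 4.2 Pushdown Automata of Every Order

**Theorem 4.2.** *Let $k\ge1$ and $\limsup e(n)/n<1$. Against either adversary, order-$k$ pushdown automata are identifiable if and only if $\liminf e(n)/\lambda_k(n)=0$.*

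The main step is the following lemma, proved in Appendix B.1.

**Lemma 4.3.** *Order-$k$ pushdown automata have short witnesses at scale $\lambda_k$.*

*Proof of Theorem 4.2.* Sufficiency follows from Lemma 4.3 and Theorem 3.3. For necessity, suppose $e(n)\ge\varepsilon\lambda_k(n)$ for all $n\ge n_0$, where $\varepsilon>0$. Fix an integer $b\ge\max(n_0,1/\varepsilon)$.

We first build a delay routine by the standard doubling construction. Let $R_1$ apply $\mathrm{pop}_1$ until it sees $\bot$. Given $R_j$, define two procedures.

- To *save* $z$, push a fixed-length binary code for $z$, apply $\mathrm{copy}_{j+1}$, and pop the code.
- To *restore*, apply $\mathrm{pop}_{j+1}$, then pop and decode the exposed code.

The routine $R_{j+1}$ saves an end marker and then simulates $R_j$, saving the state reached after each simulated step. Whenever $R_j$ halts, it restores. If it decodes a state, it resumes $R_j$ in that state. If it decodes the end marker, it halts.

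Since $R_j$ changes only the top $j$-stack, each restore recovers the stack of the matching save. Thus $R_{j+1}$ leaves the stack as it found it. If $R_j$ takes $t$ steps, the number $f(t)$ of simulated steps satisfies $f(0)=0$ and $f(t)=1+2f(t-1)$. Counting the first save, $R_{j+1}$ takes at least $2^t$ steps. Hence $R_k$ takes at least $\exp_{k-1}(t)$ steps when the top 1-stack is $\bot1^t$.

The machine $M_\infty$ accepts $\mathtt a^*$. If $k=1$, then for each letter it pushes a $1$ and idles for $b$ steps. If $k\ge2$, then for each letter it applies $\mathrm{copy}_k$ and pushes $b$ ones, and at $\dashv$ it runs $R_k$. Finally it enters a state $q^*$ and accepts.

The machine $M_i$ behaves identically until $q^*$. It then applies $\mathrm{pop}_k$ up to $i$ times, counting in its state, and accepts as soon as the top symbol is $\bot$. So $L(M_i)=\{\mathtt a^m:m\le i\}$, and $c_{M_i}(\mathtt a^m)$ consists of $c_{M_\infty}(\mathtt a^m)$ followed by $m$ configurations.

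For $m\ge1$ this trace has length $n\ge\exp_{k-1}(bm)\ge n_0$, so $e(n)\ge\varepsilon bm\ge m$. The trace of $M_\infty$ is therefore a legal observation for $M_i$, even for the closed adversary. Apply Fact 2.2. ∎

**Remark 1.** The diminishing regime of Peng et al. promises rate $\alpha$ on inputs of length at least $\ell_\alpha$, for every $\alpha$. Our argument covers this formulation too. For $k=1$ and $e(n)=\lfloor\alpha n\rfloor$ with $\alpha\le1/2$, we may take $A=3$. Then (1) has a solution whenever $6\alpha\gamma_M(B_M+5)<1$. The learner tests each candidate $M$ using its own such pair $(\alpha,\ell_\alpha)$.

### 4.3 Turing Machines

**Theorem 4.4.** *Let $\limsup e(n)/n<1$. Against either adversary, TMs are identifiable if and only if $\liminf e(n)/\beta(n)=0$. The same holds for LBAs. If this condition holds and $e$ is computable from the halting problem, then a computable learner identifies TMs.*

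*Proof.* For sufficiency we establish short witnesses at scale $\beta$. The *view* of a configuration is its state together with the $2h+1$ symbols centered at the head. Configurations with the same view mirror each other for $h$ steps, because neither machine can read or change anything outside the view in that time.

Consider a program that receives $M$, $\ell$, $h$ and a request. The request asks for $h$ occurrences of a given key, for a configuration with a given view, or for an initial configuration with a given view. The program dovetails $M$ on all inputs of length at least $\ell$. When it finds an accepted $y$ whose trace meets the request, it prints $\|y\|_M$.

In (W1) and (W2) the word $x$ meets the request, so the program halts. Its input has $O(|M|(h+\ell))$ bits, where $|M|$ is the description length of $M$. By Fact 2.3,
$$\beta(\|y\|_M)\le \mathrm{KC}(\|y\|_M)\le\gamma_M(h+\ell),$$
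where $\gamma_M$ is a fixed multiple of $|M|$. Theorem 3.3 now applies to both TMs and LBAs. Appendix B.2 makes the learner computable.

For necessity, suppose $e(n)\ge\varepsilon\beta(n)$ for all $n\ge n_0$, and fix an integer $b\ge1/\varepsilon$. Fix a TM that lists the halting programs together with their outputs in unary. Let $\Omega_t$ be the sum of $2^{-|p|}$ over the programs whose entries it completes within $t$ steps. All these programs have output less than $t$.

Let $d(t)$ be the number of leading base-$2^b$ digits shared by $\Omega_t$ and $\Omega$, capped at $t$. Since $\Omega_t\to\Omega$ and $\Omega$ is irrational, $d(t)\to\infty$. A shortest program for a number at least $t$ is missing from $\Omega_t$, so
$$2^{-\beta(t)}\le\Omega-\Omega_t\le2^{-b\,d(t)},\qquad\text{and hence}\qquad d(t)\le\beta(t)/b.\tag{2}$$

The machine $M_\infty$ accepts $\mathtt a^*$. On $\mathtt a^t$, it replaces the input by the first $t$ digits of $\Omega_t$, one per cell, taking at least $\max(t,n_0)$ steps. It then returns to the first cell, enters a state $q^*$, and accepts. This takes $O(t)$ space, so with a large enough tape alphabet $M_\infty$ is an LBA.

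The LBA $M_i$ behaves identically until $q^*$. It then moves right, comparing the tape with the first $i$ digits of $\Omega$, which are stored in its finite table. It accepts at the first mismatch or blank, and rejects after $i$ matches. The languages
$$L(M_i)=\{\mathtt a^t:d(t)<i\}$$
are finite and increase to $\mathtt a^*$.

An accepting trace of $M_i$ on $\mathtt a^t$ consists of $c_{M_\infty}(\mathtt a^t)$ followed by $d(t)$ configurations. Its length $n$ is at least $\max(t,n_0)$, so (2) gives $e(n)\ge\varepsilon\beta(t)\ge d(t)$. The closed adversary may therefore always show the trace of $M_\infty$, and Fact 2.2 applies. ∎

**Corollary 4.5.** *A computable learner identifies TMs under the unbounded budget $\lfloor\sqrt{\beta(n)}\rfloor$. Under a computable budget, TMs are identifiable if and only if the budget is bounded.*

*Proof.* The function $\beta$ is unbounded, is $O(\log n)$, and is computable from the halting problem. Theorem 4.4 thus gives the first claim and covers bounded budgets.

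If $e$ is computable and unbounded, then the least $m$ with $e(m)>j$ is computable from $j$. For $j=e(n)$ this $m$ exceeds $n$, so $\beta(n)=O(\log(e(n)+2))$. The lower bound of Theorem 4.4 applies, since its proof did not use $\limsup e(n)/n<1$. ∎

### 4.4 Traces That Show Only States

Although traces consist of configurations, the robust learners of Peng et al. read only the control states. Budgets of smaller order than our thresholds remain tolerable under this restriction. The proof is in Appendix B.3.

**Theorem 4.6.** *Suppose traces and observations list only control states. Against the open adversary, order-$k$ pushdown automata are identifiable if $e=o(\lambda_k)$, and TMs over any fixed tape alphabet are identifiable if $e=o(\beta)$.*

## 5 Conclusion and Future Work

We have determined how much trace corruption each of these machine classes tolerates. The three previously known regimes belong to an infinite hierarchy, and Turing machines sit at the inverse busy beaver function. Several questions remain. Our TM lower bound enlarges the tape alphabet as $\varepsilon$ decreases, so it does not settle budgets $\varepsilon\beta(n)$ for a fixed alphabet and small $\varepsilon$. We do not know whether Theorem 4.6 holds under the weaker $\liminf$ conditions. We have also not addressed efficient learners or nondeterministic machines.

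## A Omitted Proof from Section 3

*Proof of Lemma 3.2.* Write $B=B(h)$ and $W=W_M(H)$. Call a key of $M$ a *fork* if $N$ does not assign it the same instruction.

**There are few forks.** Suppose $m(\kappa)\ge2h+2$. Since $2h+2\le H$, (W1) gives $y\in W$ whose trace has $\kappa$ in at least $2h+1$ nonfinal positions. By Fact 2.1, one of these configurations has the same successor in $c_M(y)$ and $c_N(y)$. So $\kappa$ is not a fork. It follows that every trace $c_M(x)$ with $|x|\ge\ell$ has forks in at most $B$ positions.

**Safe positions.** Number the positions of a trace from $0$. Call position $i$ *safe* if $i=0$, or if $i\ge h$ and positions $i-h,\dots,i-1$ contain no fork. We use the following observation.

$(\ast)$ *If $y\in W$ and $i$ is safe in $c_M(y)$, then $N$ on input $y$ reaches the configuration at position $i$, at a time within $h$ of $i$.*

For $i=0$ this is immediate. Otherwise, Fact 2.1 matches one of the $h+1$ positions $i-h,\dots,i$ with a shift of at most $h$. From there $N$ follows $M$ to position $i$.

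**Progress on an arbitrary input.** Let $c_M(x)=(u_0,\dots,u_n)$ with $|x|\ge\ell$, and let $i$ be safe. We show that $N$, started at $u_i$, either accepts or reaches $u_j$ for some safe $j>i$. Iterating from $i=0$ proves the lemma.

Let $j$ be the first safe position at or after $i+2h$, or let $j=n$ if there is none. Each fork makes at most $h$ positions unsafe, so $j-i\le(B+2)h$. Put $i_0=\max(i-h,0)$. By (W2), there are $y\in W$ and $v$ in $c_M(y)$ such that $v$ mirrors $u_{i_0}$ for $H$ steps, and $v$ is initial if $i_0=0$.

For $i_0\le p\le j$, write $v_p=M^{p-i_0}(v)$. The keys of $u_p$ and $v_p$ agree. Hence $v_i$ is at a safe position, and $N$ moves in $i-i_0\le h$ steps both from $v$ to $v_i$ and from $u_{i_0}$ to $u_i$.

*Case 1: $j$ is safe and $j\ge i+2h$.* Then $v_j$ is also at a safe position. By $(\ast)$, $N$ on input $y$ reaches $v_i$ and $v_j$ at times $\tau_i$ and $\tau_j$ with $0\le\tau_j-\tau_i\le j-i+2h$. So $N^{p'}(v)=M^{j-i_0}(v)$ for
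$$p'=i-i_0+\tau_j-\tau_i\le(B+5)h=H.$$
Mirroring gives $N^{p'}(u_{i_0})=u_j$. Since $p'\ge i-i_0$, the machine $N$ reaches $u_j$ from $u_i$.

*Case 2: there is no safe position at or after $i+2h$.* Then $j=n$, so $M$ accepts on the key of $v_j$, and $v_j$ ends $c_M(y)$. The machine $N$ accepts $y$ at most $h$ steps later than $M$ does. By $(\ast)$, it therefore accepts within $j-i+2h$ steps of $v_i$. So $N$ accepts on the key of $N^{p'}(v)$ for some $p'$ with $i-i_0\le p'\le H$. By mirroring, $N^{p'}(u_{i_0})$ has the same key, and $N$ accepts from $u_i$. ∎

## B Omitted Proofs from Section 4

### B.1 Short Witnesses for Pushdown Automata

We use monadic second-order logic (MSO), which quantifies over vertices and sets of vertices. Two structures have the same *$r$-type*, written $\equiv_r$, if they satisfy the same MSO formulas of quantifier rank at most $r$.

**Fact B.1** (Composition; see Makowsky, 2004). *Over a finite vocabulary there are finitely many $r$-types. Suppose a structure is assembled from disjoint parts by adding edges between distinguished vertices. Replacing parts by parts of the same $r$-type, with distinguished vertices marked, preserves the $r$-type of the whole.*

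**The tree of stacks.** Let $G_k$ be the graph on $k$-stacks with an edge from $\sigma$ to $g(\sigma)$ for each operation $g$ of the form $\mathrm{push}_\gamma$ or $\mathrm{copy}_j$. Ignoring directions, $G_k$ is a tree. This is clear for $k=1$. For $k\ge2$, the stacks $\rho s$ with a fixed prefix $\rho$ and an arbitrary top $(k-1)$-stack $s$ form a copy of $G_{k-1}$, which we call layer $\rho$. The remaining edges $\rho s\to\rho ss$ join layer $\rho$ to layer $\rho s$, once for each $s$. So the layers are trees joined in the pattern of a tree.

Root $G_k$ at the initial stack. All $\mathrm{copy}_k$ edges then point away from the root. Label each vertex with two items:

- its *letter*, the operation $g$ or $g^{-1}$ leading to it from its parent (the root has a special letter);
- its *color*, which records its top symbol and which pops are defined on it.

Let $D$ be the number of letters. A *subtree* means a finite connected subset of $G_k$ containing the root, with its labels and parent relation.

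For $k\ge2$, a *projection* of a labeled rooted tree is a map $\pi$ into $G_{k-1}$ with two properties. First, it preserves colors apart from the information about $\mathrm{pop}_k$. Second, if $v$ is a child of $u$ with letter $g$, then $\pi(v)=\pi(u)$ when $g=\mathrm{copy}_k$, and $\pi(v)=g(\pi(u))$ otherwise.

A finite labeled rooted tree is isomorphic to a subtree of $G_k$ if and only if the following hold.

- **(a)** Exactly the root has the special letter, siblings have distinct letters, no letter is inverse to its parent's letter, and $\mathrm{copy}_k^{-1}$ does not occur. A color declares $\mathrm{pop}_k$ defined exactly when $\mathrm{copy}_k$ occurs on the path from the root.
- **(b)** There is a projection sending the root to the root.

For necessity, project each stack to its top $(k-1)$-stack. For sufficiency, apply the letters along each path to the initial stack. By (a) and (b), the operations are defined and produce the stated colors. By (a), distinct vertices give distinct non-backtracking paths, which end at distinct vertices of the tree $G_k$.

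**Lemma B.2** (Small subtrees). *For all $k$ and $r$ there is a constant $c$ with the following property. For each subtree $t$ of $G_k$ and each $Y\subseteq t$ containing the root, there are a subtree $t'$ with $|t'|\le\exp_{k-1}(c|Y|)$ and a map $\phi:Y\to t'$ such that*
$$(t,y,z)\equiv_r(t',\phi(y),\phi(z))\qquad\text{for all }y,z\in Y.$$

*Proof.* Increase $r$ so that $r\ge3$ and condition (a) is expressible in rank $r$. Close $Y$ under lowest common ancestors, which at most doubles its size. Removing $Y$ from $t$ leaves at most $D|Y|$ components, called *pieces*. By the closure property, at most one vertex of $Y$ has its parent in a given piece. Call that parent, if it exists, the *port* of the piece.

We will replace each piece by a small tree of the same $r$-type, with root and port marked. Fact B.1 then gives the required equivalences. It remains to choose the replacements so that the result is a subtree of $G_k$.

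If $k=1$, being isomorphic to a subtree is a fixed first-order condition on letters and colors, which we may assume has rank at most $r$. Use a smallest tree of each type. The total size is $O(|Y|)$.

Now let $k\ge2$ and assume the lemma for $k-1$. Let $\Theta$ be the finite set of $r$-types of labeled trees with a marked root, at most one port, and at most $D$ children per vertex. For a subtree $s$ of $G_{k-1}$ and $\vartheta\in\Theta$, let $R_\vartheta(u,v)$ say that some tree of type $\vartheta$ has a projection into $s$ sending its root to $u$ and its port, if any, to $v$.

*Claim. $R_\vartheta$ is defined by an MSO formula independent of $s$. Whenever it holds, it has a witness of size at most $(D+1)^{|\Theta||s|}$.*

To prove the claim, fix $v$ and put $X_\vartheta=\{u:R_\vartheta(u,v)\}$. By Fact B.1, the type of a tree is determined by its root label, whether its root is the port, and the types $\vartheta_1,\dots,\vartheta_d$ of the trees rooted at its children. Each of these finitely many combinations, with resulting type $\vartheta$, gives a rule. The rule puts $u$ in $X_\vartheta$ provided that:

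- $u$ has the required color;
- $u=v$ if the root is the port;
- for each $i$, the root letter of $\vartheta_i$ takes $u$ into $X_{\vartheta_i}$, where $\mathrm{copy}_k$ acts as the identity.

By induction on height, $(X_\vartheta)$ is the least family of subsets of $s$ closed under these rules. Membership in every closed family is expressible in MSO. Iterating the rules from empty sets stabilizes within $|\Theta||s|$ rounds, and round $j$ supplies witnesses of height less than $j$. This proves the claim.

Let $\pi$ be the projection of $t$, so that $\pi(t)$ is a subtree of $G_{k-1}$. Apply the induction hypothesis to $\pi(t)$ and to the images of $Y$, of the roots of pieces and of the ports. Choose the rank large enough to preserve all $R_\vartheta$, equality, labels and the parent relation. This gives a map $\psi$ into a subtree $s'$ of size $\exp_{k-2}(O(|Y|))$.

By the claim, each piece has a replacement of its own type and of size at most $(D+1)^{|\Theta||s'|}$, with a projection into $s'$ that agrees with $\psi\pi$ at the root and port. Let $t'$ be the tree obtained by making these replacements.

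These projections, together with $\psi\pi$ on $Y$, form a projection of $t'$, because $\psi$ preserves colors, equality and labeled adjacency. This projection sends the root to the root, so (b) holds. Condition (a) holds because $t'\equiv_r t$. Thus $t'$ is isomorphic to a subtree of $G_k$, and
$$|t'|\le|Y|+D|Y|(D+1)^{|\Theta||s'|}\le\exp_{k-1}(O(|Y|)).\qquad∎$$

**Lemma B.3** (Shortening a run). *For all $k$ and $s$ there is a constant $c$ with the following property. Let $u_0,\dots,u_n$ be an accepting trace of an order-$k$ automaton $M$. Let $I\supseteq\{0,n\}$ be a set of positions, and let $Y$ be a finite set of stacks containing the stacks at those positions. Suppose that every step whose endpoints are not both in $I$ starts and ends in a set $U$ of at most $s$ states.*

*Then there are an injection $\phi$ from $Y$ to $k$-stacks and an accepting trace of $M$, on some input, of length at most $\exp_{k-1}(c(|I|+|Y|))$, such that:*

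1. *$\phi$ fixes the initial stack, preserves colors, and preserves the relation $\sigma'=g(\sigma)$ for every stack operation $g$.*
2. *The new trace contains configurations $v_i$ for $i\in I$, in order, starting with $v_0$ and ending with $v_n$. Each $v_i$ has the key of $u_i$ and the $\phi$-image of its stack.*
3. *Let $i<j$ be consecutive in $I$. If $j=i+1$, then $v_j$ immediately follows $v_i$. If the head does not move between $u_i$ and $u_j$, it does not move between $v_i$ and $v_j$.*

*Proof.* Each relation $\sigma'=g(\sigma)$ is defined by a single MSO formula in all subtrees. Pushes, copies and $\mathrm{pop}_1$ are single edges. For $j\ge2$, we have $\sigma'=\mathrm{pop}_j(\sigma)$ exactly when some path from $\sigma$ to $\sigma'$ uses edges of order below $j$ and then one $\mathrm{copy}_j$ edge backwards. Indeed, lower-order edges change only the top $(j-1)$-stack, and they can change it arbitrarily. This path can be taken simple, so it lies in every subtree containing its endpoints.

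Regard $M$ as moving between triples (state, scanned symbol, stack), with the next scanned symbol chosen freely whenever the head advances. Fix the states and scanned symbols at two ends. The existence of a nonempty path between two stacks, using states in $U$ and stacks in the given subtree, is MSO-definable with one set variable for each pair (state, scanned symbol). The same holds for paths on which the head stays still. The ranks of these formulas are bounded in terms of $k$, $s$ and the fixed alphabets.

Take a subtree containing $Y$ and all stacks of the run. Apply Lemma B.2 with a rank covering all the formulas above, as well as equality and labels. This gives $t'$ and an injection $\phi$ satisfying item 1.

Consider consecutive $i<j$ in $I$. If $j=i+1$, keep the step, which is valid by item 1. Otherwise take a shortest nonempty path over $t'$ between the corresponding triples, keeping the head still if it was still originally. Such a path exists by the choice of rank, and it has at most $s(|\Sigma|+1)|t'|$ steps.

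Concatenate these paths. The symbols chosen along the way spell an input followed by $\dashv$, and by determinism the concatenation is the accepting run of $M$ on that input. Its length is $O(s|I||t'|)$, which is within the stated bound. ∎

*Proof of Lemma 4.3.* Apply Lemma B.3 to $c_M(x)=(u_0,\dots,u_n)$, with $U$ the full state set. Put in $I$ the positions $0$ and $n$ and both endpoints of the first $\ell$ steps that advance the head. Then the new input $y$ has length at least $\ell$. Since acceptance occurs at $\dashv$, we have $\|y\|_M=|c_M(y)|$. So it suffices to obtain (W1) and (W2) with $|I|+|Y|=O(h+\ell)$.

For (W1), add $h$ occurrences of the key to $I$, and let $Y$ consist of the stacks at positions in $I$.

For (W2), let $u=u_i$. Add to $I$ the positions $i,\dots,\min(i+h,n)$. Also add both endpoints of the first $h$ advancing steps from position $i$ on, or of all such steps if there are fewer. Let $Y$ consist of the stacks at positions in $I$ and the stacks of $N^p(u)$ for $p\le h$. Put $v=v_i$, which is initial if $i=0$.

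By items 2 and 3, the next $h+1$ input symbols, up to the end marker, are the same at $u$ and $v$. By item 1 and induction on $p\le h$, the configuration $N^p(v)$ exists exactly when $N^p(u)$ does. It then has the same state, the same head displacement, and the $\phi$-image of the stack. The same holds for $M$. Since $\phi$ is injective and preserves colors, $v$ mirrors $u$ for $h$ steps. ∎

### B.2 A Computable Learner for Turing Machines

Suppose $e$ is computable from the halting problem. The halting problem also computes $\beta$. It computes $B(h)$ from $M$ and $h$, since each statement $m(\kappa)\ge j$ is recursively enumerable. It therefore computes the least solution $n^*$ of (1) and an explicit list of $T_M$, uniformly in $M$.

By the limit lemma (Shoenfield, 1959), every function computable from the halting problem is the pointwise limit of a computable sequence of approximations. At time $t$, modify the two tests of Lemma 3.1 as follows.

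1. Use the current approximations of $T_M$ and $e$, and require $M$ to accept each word in the approximation of $T_M$ within $t$ steps.
2. Require $M$ to accept each example of length at least $\ell$ within $A(m+1)$ steps, where $m$ is the length of its observation. Require $M$ to accept each shorter example within $t$ steps.

Both tests are now decidable. For each $M$, the first eventually agrees with the original Test 1. The second also stabilizes, since a failure on a long example is permanent and there are only finitely many short words.

The target eventually passes both tests, by the choice of $A$. A machine that passes them in the limit also passes the original tests in the limit, so it accepts $L(M^*)$. The learner converges to the first such machine. ∎

### B.3 Proof of Theorem 4.6

Following the strategy of Peng et al., we reduce to a finite class. Let $\lambda$ be $\lambda_k$ or $\beta$, and take $A$ as in Theorem 3.3. Call an input *long* if its length is at least $\ell$.

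The learner maintains the least $s\ge1$ such that every observation seen on a long input has at most $e(A(m+1))$ entries outside $U=\{0,\dots,s-1\}$, where $m$ is the length of that observation. This value never decreases. It is bounded, because any $U$ containing the target's states qualifies. Fix its limit. A true trace of length $n$ on a long input then has at most
$$g(n)=e(n)+e\big(A(n+e(n)+1)\big)=o(\lambda(n))$$
entries outside $U$.

Let $q\notin U$ occur in an accepting trace on a long input, and take a shortest such trace, of length $n$. We claim that
$$\lambda(n)\le c_s\,(g(n)+\ell+1),\tag{3}$$
where $c_s$ depends on the target only through $s$. Call an executed instruction *hidden* if it starts or ends in a state outside $U$. The trace executes at most $2g(n)$ hidden instructions.

For pushdown automata, apply Lemma B.3. Let $I$ consist of the ends of the trace, the endpoints of the hidden steps, and the endpoints of the first $\ell$ advancing steps. Let $Y$ be the corresponding stacks. The new trace contains $q$ and has a long input, so its length is at least $n$. This gives (3).

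For TMs, replace each state outside $U$ by the symbol $*$. Record $\ell$, the table restricted to $U$, and the list of hidden instructions in order of execution, each with its key. This takes $O_s(g(n)+\ell+1)$ bits.

The record defines a simulation on any input. It follows the table in $U$. Each hidden instruction is taken from the next list entry, and the simulation aborts if the list is exhausted or the recorded key does not match. Search for a long input on which the simulation uses the whole list and accepts. The original input qualifies, so the search succeeds.

By induction on steps, the target follows the simulation on the input found, and it passes through the same states outside $U$ as in the original trace. Its trace therefore contains $q$ and has length $n'\ge n$. Since $n'$ is computable from the record, $\beta(n)\le\mathrm{KC}(n')$ gives (3).

As $g=o(\lambda)$, inequality (3) bounds $n$ in terms of $s$. So every state used on a long accepted input lies in $U$ or within a bounded number of transitions of the start state. The alphabets are fixed, so the number of these states is bounded in terms of $s$. Deleting all other states does not change which long inputs are accepted.

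There are only finitely many choices for the language on short inputs. Hence $L(M^*)$ lies in a finite family determined by $s$. The learner outputs a fixed machine for the first inclusion-minimal member of this family that contains all examples seen. Eventually the consistent members are exactly the supersets of $L(M^*)$ in the family, and from then on the output is constant and correct. ∎
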